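# Federated Generalized Linear Bandits with Centralized Regret and Near-Optimal Communication at Every Horizon and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a federated generalized linear bandit, $N$ clients learn a common $d$-dimensional model over $T$ rounds without sharing their observations. The best known guarantee, due to Li and Wang (2022), is regret $\tilde O(\kappa d\sqrt{NT})$ with $\tilde O(dN^2\sqrt T)$ messages. The curvature ratio $\kappa$ of the link function can be exponential in the norm of the parameter. We give an algorithm with regret $\tilde O(d\sqrt{\Sigma_T}+\kappa d^2)$, where $\Sigma_T=O(NT)$ is the total reward variance of the optimal arms. This is the rate attained by centralized algorithms on the pooled data. The algorithm sends $\tilde O(N\min\{N,d\})$ messages. At confidence level $1-\delta$ it never sends more than $O(N^2\log^3(3N/\delta))$, whatever the horizon, dimension and link. We also prove that the number of messages is optimal up to logarithmic factors once $N$ exceeds a polylogarithmic threshold.

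## 1 Introduction

Clicks, purchases and ratings are bounded, nonlinear responses, and generalized linear bandits (GLB) are the standard model for learning from them sequentially. When such feedback is collected by many clients who cannot pool their records, two goals compete. The clients should learn as fast as one agent who sees everything, and they should communicate as little as possible.

For linear rewards, additive sufficient statistics reconcile these goals (Wang et al., 2020). A generalized linear model has no such statistics. Li and Wang (2022) gave the first solution for this case, FedGLB-UCB, which refits a joint model by distributed accelerated gradient descent. Each refit takes about $\sqrt{NT}$ gradient exchanges with every client, so the total cost is $\tilde O(dN^2\sqrt T)$ messages. The regret also carries the ratio $\kappa$ between the largest and smallest slopes of the link. Preconditioning the gradient steps would replace the factor $\sqrt{NT}$ by $\sqrt\kappa$, which is no gain when the link is strongly curved. Must a federated learner pay for nonlinearity in communication at all?

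We show that it need not. Our algorithm, Relay-GLB, removes $\kappa$ from the leading regret term and uses $\tilde O(N\min\{N,d\})$ messages, even when arm sets are chosen adaptively. It rests on three ideas.

1. The joint model is fitted by passing one iterate among randomly chosen clients, each of which takes a proximal step. A client-wise self-normalized inequality shows that $O(N\log N)$ steps reach pooled statistical accuracy for every link.
2. Each observation is converted into a convex loss whose known curvature dominates the variance of its gradient. For every bounded exponential family, we construct such losses with enough curvature to keep the additive regret term nearly linear in $\kappa$.
3. Between global updates, clients discount the global information and periodically restart their local learners. This reduces the number of global updates to $\tilde O(\min\{N,d\})$.

Li and Wang asked for a communication lower bound, and whether locally updated models could help the global update. We address both questions. Our lower bound holds for every bounded exponential family and for messages of any size. Our relay starts from an average of the local models, which makes its length independent of $T$.

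## 2 Related Work

Centralized GLB was introduced by Filippi et al. (2010), with regret proportional to $\kappa$. For logistic rewards, Faury et al. (2020) and Abeille et al. (2021) moved $\kappa$ to an additive term. Lee et al. (2024), Sawarni et al. (2024) and Zhang et al. (2025) treated self-concordant families. In our notation, the resulting benchmark is $\tilde O(d\sqrt{\Sigma_T}+\kappa d^2)$. All of these algorithms process the observations in one place.

Federated bandits with changing arm sets are mostly understood for linear rewards. DisLinUCB uses $\tilde O(dN^{1.5})$ messages (Wang et al., 2020). He et al. (2022) use $\tilde O(dN^2)$ in a more restrictive asynchronous protocol, and Yang et al. (2026) shorten the messages by sketching. Amani et al. (2023) obtain optimal communication for linear rewards with stochastic contexts. For GLB with arbitrary arm sets, the closest and, to our knowledge, strongest earlier result is that of Li and Wang (2022).

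Several of our tools have known origins.

- The relay is a preconditioned stochastic proximal point method. Asi and Duchi (2019) and Khaled and Jin (2023) showed that this method needs no smoothness, and that its error is governed by the clients' gradients at the target. We bound those gradients by the pooled statistical error for heterogeneous, adaptively collected data. Covariance preconditioning for generalized linear models appears in Alimisis et al. (2021).
- Our concentration argument follows Dani et al. (2008) and Zhou et al. (2021). Weighting by both variance and uncertainty follows Zhou and Gu (2022). Faury et al. (2022) used proximal online updates for logistic bandits.
- The trigger combines the determinant criterion with distributed counting (Cormode et al., 2008). Confidence is boosted by the metric median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).
- Our logistic loss is the exponential loss of boosting (Friedman et al., 2000). Our general construction uses the principle that one threshold keeps the information in a sample up to a logarithmic factor, as in Pensia et al. (2024).

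## 3 Preliminaries

We first fix the protocol, then recall the linear case, and finally state the reward model.

### 3.1 Federated Bandit Learning

In each of $T$ rounds, the $N$ clients act one after another. We number the pulls $s=1,\dots,NT$ and write $i_s$ for the acting client. This client sees a finite set $\mathcal A_s$ in the unit ball of $\mathbb R^d$, selects $x_s\in\mathcal A_s$, and receives a reward $y_s$. The set $\mathcal A_s$ may depend on the entire past. Let $\mathcal F_s$ be generated by everything that happens before $y_s$ is revealed, including $x_s$.

Clients exchange messages only with a server, which may contact any of them between pulls. Raw observations stay with the clients. As in Li and Wang (2022), the communication cost $C_T$ is the number of messages, and a broadcast counts as $N$ messages.

### 3.2 Federated Linear Bandit

If $\mathbb E[y_s\mid\mathcal F_s]=x_s^\top\theta_\star$, the pooled ridge estimator is a function of $\sum_s x_sx_s^\top$ and $\sum_s x_sy_s$. One upload and one download per client therefore complete a global update. DisLinUCB performs $\tilde O(d\sqrt N)$ such updates, and FedGLB-UCB uses the same trigger.

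### 3.3 Federated Generalized Linear Bandit

Let $\|\theta_\star\|\le S$, $z_s=x_s^\top\theta_\star$ and $z_s^\star=\max_{x\in\mathcal A_s}x^\top\theta_\star$. Rewards are $y_s=\mu(z_s)+\eta_s$ for a known link $\mu$. The regret is
$$R_T=\sum_{s=1}^{NT}r_s,\qquad r_s=\mu(z_s^\star)-\mu(z_s).$$

**Assumption 1.** On $[-S,S]$, the link is differentiable and $0<c_\mu\le\dot\mu\le k_\mu$. We write $\kappa=k_\mu/c_\mu$.

**Assumption 2.** $\mathbb E[\eta_s\mid\mathcal F_s]=0$ and $|\eta_s|\le R$.

These are the assumptions of Li and Wang. We state the second for the joint history, which is the form used in their analysis of the global model. In their model, the conditional law of $y_s$ is the member $P_{z_s}$ of a known exponential family
$$dP_z(y)=\exp\big((yz-m(z))/g\big)\,d\nu(y),\qquad \mu=\dot m. \tag{1}$$
Its variance is $\sigma^2(z)=g\dot\mu(z)$, and we set
$$\Sigma_T=\sum_{s=1}^{NT}\sigma^2(z_s^\star).$$
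All $P_z$ have the same support. After doubling $R$ if necessary, we may therefore assume under (1) that $|y-\mu(z)|\le R$ on this support for every $z\in[-S,S]$. In particular, $\Sigma_T\le R^2NT$.

In formal statements, $O(\cdot)$ hides only absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms and the dependence on $S,R,g,k_\mu$.

**Remaining Challenges.** Two obstacles arise in improving FedGLB-UCB.

- *Conditioning.* Even after covariance preconditioning, the pooled likelihood can have condition number $\kappa$.
- *Unknown variances.* A confidence ellipsoid free of $\kappa$ must weight each observation by its variance. The variance depends on $\theta_\star$, and a client must choose the weight without consulting the others.

## 4 Methodology

We describe Relay-GLB and then state its guarantees. All proofs are in the appendix.

### 4.1 Relay-GLB Algorithm

Given $\delta\in(0,1)$, set
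$$\iota=4\log\frac{3N}{\delta},\qquad \gamma=\iota+2d\log\Big(1+\frac{NTSk_\mu}{R}\Big),\qquad M=\min\Big\{N,\frac\gamma\iota\Big\},\qquad D=\frac{\gamma}{N\iota},$$
$$\lambda=S^{-2},\qquad \rho=30000\gamma,\qquad \alpha^2=\frac{3\rho}{M},\qquad J=\lceil5N\log(3200N)\rceil,\qquad Q=\lceil4\iota\rceil .$$
Note that $\gamma\ge\iota\ge4$ and $M\ge1$.

All parties hold a global model $\bar\theta$ and a matrix $A$. Global updates divide time into *epochs*. Each client further divides its pulls in an epoch into *segments*. To *open a segment*, it sets its local state to
$$\theta=\bar\theta,\qquad V=A/M,\qquad G=0 .$$
We call $G$ the *gain* of the segment.

> **Algorithm 1: Relay-GLB**
>
> Set $A=\lambda\,\mathrm{Id}$, $\bar\theta=0$ and $\bar G=0$. Every client opens a segment. For $s=1,\dots,NT$:
> 1. Client $i_s$ selects $x_s$ by (2) and observes $y_s$.
> 2. It forms $h_s$ and $\psi_s$ by (3), stores $(x_s,\psi_s)$, and updates $(\theta,V,G)$ by (4).
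> 3. If $G\ge D$, it reports $G$, closes its segment and opens a new one. The server adds the report to $\bar G$.
> 4. If $\bar G\ge ND$, the server runs Algorithm 2 and resets $\bar G=0$. Every client then opens a new segment.

**• Arm selection.** Using its local state, the client plays
$$x_s\in\arg\max_{x\in\mathcal A_s}\ x^\top\theta+\alpha\|x\|_{V^{-1}} . \tag{2}$$
Let $q_s=\|x_s\|^2_{V^{-1}}$. Let $I_s$ be the interval whose endpoints are $x_s^\top\theta\pm\alpha\sqrt{q_s}$, each clipped to $[-S,S]$.

**• Local update.** We allow estimating functions other than the derivative of the log-likelihood.

**Definition 1.** A *score family* assigns to each closed interval $I\subseteq[-S,S]$ a function $\psi_I(z,y)$, continuous in $z\in I$, and positive numbers $w(I),v(I),b(I)$ with $w(I)/b(I)\le2k_\mu/R$, such that:

- **(S1)** For every possible reward $y$, the map $z\mapsto\psi_I(z,y)-w(I)z$ is nondecreasing on $I$.
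- **(S2)** If $z_s\in I$, then given $\mathcal F_s$, the variable $\psi_I(z_s,y_s)$ has mean zero, second moment at most $v(I)$, and absolute value at most $b(I)$.

The simplest example is $\psi_I=\mu(z)-y$ with $(w,v,b)=(c_\mu,R^2,R)$. Appendix D constructs better ones.

Write $w_s,v_s,b_s$ for the values at $I_s$, and $\Pi_s$ for the projection onto $I_s$. With $1/0=\infty$, define
$$h_s=\min\Big\{\frac{w_s^2}{v_s},\ \frac{w_s}{b_s\sqrt{\iota q_s}},\ \frac1{q_s}\Big\},\qquad \psi_s(z)=\frac{h_s}{w_s}\psi_{I_s}(\Pi_sz,y_s)+h_s(z-\Pi_sz). \tag{3}$$
The weight $h_s$ is a lower bound on the slope of $\psi_s$. When $z_s\in I_s$, it is also an upper bound on the variance of $\psi_s(z_s)$.

The client finds the unique root $\hat z$ of the scalar equation $\hat z+q_s\psi_s(\hat z)=x_s^\top\theta$, and sets
$$\theta^+=\theta-\psi_s(\hat z)V^{-1}x_s,\qquad V^+=V+h_sx_sx_s^\top,\qquad G^+=G+\log(1+h_sq_s). \tag{4}$$
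Thus $x_s^\top\theta^+=\hat z$.

**• Global update.** Let $\ell_s$ be an antiderivative of $\psi_s$. The loss of client $i$, over all its pulls so far, is
$$F_i(\vartheta)=\frac{\lambda}{2N}\|\vartheta\|^2+\sum_{s:\,i_s=i}\ell_s(x_s^\top\vartheta).$$
For each segment $j$ of the current epoch, let $\theta_j$ be its final model and let $\Delta_j=\sum_{s\in j}h_sx_sx_s^\top$.

> **Algorithm 2: Relay-Update**
> 1. At the server's request, each client closes its segment. It uploads the sums of $\Delta_j$ and of $\Delta_j\theta_j$ over its segments in this epoch.
> 2. The server computes $A^+=A+\sum_j\Delta_j$ and $\vartheta^{(0)}=(A^+)^{-1}\big(A\bar\theta+\sum_j\Delta_j\theta_j\big)$. It sets $A=A^+$ and broadcasts $A$.
> 3. The server runs $Q$ independent relays from $\vartheta^{(0)}$. In step $l=1,\dots,J$ of a relay, it sends $\vartheta^{(l-1)}$ to an independent, uniformly random client $i$, which returns
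> $$\vartheta^{(l)}=\arg\min_{\vartheta\in\mathbb R^d}\ F_i(\vartheta)+\tfrac12\|\vartheta-\vartheta^{(l-1)}\|_A^2 .$$
> 4. Around each of the $Q$ outputs, the server finds the smallest $\|\cdot\|_A$-ball containing more than half of the outputs. It broadcasts the center of the smallest such ball as $\bar\theta$.

### 4.2 Theoretical Analysis

**• Construction of confidence ellipsoid.** The first lemma treats the data as fixed. It requires no upper bound on curvature and no similarity between clients.

**Lemma 1 (Error of a Relay).** *Let $F_1,\dots,F_N$ be differentiable, with*
$$(\nabla F_i(\vartheta)-\nabla F_i(\vartheta'))^\top(\vartheta-\vartheta')\ge\|\vartheta-\vartheta'\|^2_{H_i}\quad\text{for all }\vartheta,\vartheta',$$
*where $H_i\succeq0$ and $A=\sum_iH_i\succ0$. Put $\xi_i=-\nabla F_i(\theta_\star)$. Then*
$$\mathbb E\|\vartheta^{(J)}-\theta_\star\|_A^2\le e^{-J/(5N)}\|\vartheta^{(0)}-\theta_\star\|_A^2+25\Big\|\sum_i\xi_i\Big\|^2_{A^{-1}}+10\sum_i\|\xi_i\|^2_{A^{-1}} . \tag{5}$$

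The middle term is the usual error of a pooled estimator. The last term is the price of visiting clients one at a time. Bounding its summands separately would give $O(N\gamma)$ and erase the benefit of collaboration. The next lemma shows that the whole sum is $O(\gamma)$. Define
$$\zeta_s=-\psi_s(z_s)\mathbf 1\{z_s\in I_s\},\qquad A_s=\lambda\,\mathrm{Id}+\sum_{t\le s}h_tx_tx_t^\top,\qquad \xi_{s,i}=-\frac\lambda N\theta_\star+\sum_{t\le s:\,i_t=i}\zeta_tx_t .$$

**Lemma 2 (Client-wise Self-normalized Bound).** *With probability at least $1-2e^{-\iota}$, for all $s$,*
$$\Big\|\sum_i\xi_{s,i}\Big\|^2_{A_s^{-1}}\le10\gamma\qquad\text{and}\qquad\sum_i\|\xi_{s,i}\|^2_{A_s^{-1}}\le10\gamma .$$

Together with an analysis of the local step, these lemmas justify the selection rule (2).

**Lemma 3 (Confidence Ellipsoid of Relay-GLB).** *With probability at least $1-\delta$, the global model satisfies $\|\bar\theta-\theta_\star\|_A^2\le\rho$ at the start of every epoch, and every local state satisfies $\|\theta-\theta_\star\|_V\le\alpha$.*

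**• Regret and communication cost.** Let $\Delta$ be the matrix accumulated in the current segment. Then
$$\alpha^2\|x\|^2_{V^{-1}}=3\rho\|x\|^2_{(A+M\Delta)^{-1}}.$$
Within a segment, a local observation therefore shrinks the confidence width as much as $M$ pooled observations would. The restarts keep this valid, and they allow global updates to be rare.

**Lemma 4 (Epochs and Total Width).** *In every execution there are at most $2M\iota=2\min\{N\iota,\gamma\}$ epochs. Each has at most $N$ reports and $2N$ segments. Moreover, $\sum_s\alpha^2h_sq_s\le27\rho\gamma$.*

**Theorem 5 (Regret and Communication Cost Upper Bound of Relay-GLB).** *Let Assumptions 1 and 2 hold. With any score family, every execution satisfies*
$$C_T=O\big(N\min\{N\iota,\gamma\}\,\iota\log(2N)\big).$$
*In each case below, an explicit score family gives the stated regret with probability at least $1-\delta$.*

*(i) For every exponential family (1),*
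$$R_T=O\Big(\gamma\sqrt{\Sigma_T}+\kappa\gamma^2R\Big(1+\frac{SR}{g}\Big)\log\frac{2R}{\sqrt{gc_\mu}}\Big).$$

*(ii) For logistic rewards, with $R=1$ and $k_\mu=1/4$,*
$$R_T=O\big(\gamma\sqrt{\Sigma_T}+\kappa\gamma^2\big).$$

*(iii) For arbitrary noise satisfying Assumption 2, without assuming (1),*
$$R_T=O\big((\kappa R+k_\mu S)\,\gamma\sqrt{NT}\big).$$

Since $\gamma=\tilde O(d)$, part (i) is $\tilde O(d\sqrt{\Sigma_T}+\kappa d^2)$. Its additive term depends on $N$ only logarithmically. Combined with the trivial bound $R_T\le2k_\mu SNT$, it gives $\tilde O(\sqrt\kappa\,d\sqrt{NT})$ at every horizon. Part (iii) recovers the regret bound of FedGLB-UCB without a distributional model. Table 1 compares the guarantees.

| Algorithm | Rewards | $R_T$ | $C_T$ |
|---|---|---|---|
| DisLinUCB (Wang et al., 2020) | linear | $d\sqrt{NT}$ | $dN^{1.5}$ |
| FedGLB-UCB (Li and Wang, 2022) | GLB | $\kappa d\sqrt{NT}$ | $dN^2\sqrt T$ |
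| Centralized (Lee et al., 2024; Zhang et al., 2025) | GLB | $d\sqrt{\Sigma_T}+\kappa d^2$ | all data pooled |
| **Relay-GLB** | GLB | $d\sqrt{\Sigma_T}+\kappa d^2$ | $N\min\{N,d\}$ |

*Table 1: Regret and communication cost, in $\tilde O$ notation.*

Each global update has $2N$ messages of $O(d^2)$ scalars, and all other messages have $O(d)$ scalars. The total is $\tilde O(d^2N\min\{N,d\})$ scalars, compared with $\tilde O(d^3N^{1.5}+d^2N^2\sqrt T)$ for FedGLB-UCB.

The lower bound of Arjevani and Shamir (2015), which motivated the use of accelerated gradient descent in FedGLB-UCB, does not apply here. It concerns the minimization of worst-case objectives to a prescribed accuracy. The relay uses the structure of the losses and stops at the statistical error.

Our last result shows that the number of messages cannot be substantially reduced. Put $\omega=g/(4R)$ and $\sigma_0=\sigma(0)$.

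**Theorem 6 (Communication Lower Bound).** *Fix a family (1) satisfying Assumptions 1 and 2, an integer $1\le P\le d$, and*
$$T\ge\max\Big\{d,\ \frac{gd^2}{\dot\mu(0)\min\{S,\omega\}^2}\Big\}.$$
*There are a fixed sequence of arm sets and a prior on $\theta_\star$, with $\Sigma_T\le2\sigma_0^2NT$, under which every algorithm with $\mathbb E C_T\le NP/8$ has*
$$\mathbb E R_T\ge\frac{\sigma_0\,dN}{64}\sqrt{\frac TP}.$$

Suppose an algorithm has expected regret at most $\Lambda\sigma_0d\sqrt{NT}$ on all these instances, and $N\ge2(64\Lambda)^2$. Taking $P=\min\{d,\lfloor N/(2(64\Lambda)^2)\rfloor\}$ shows that it sends $\Omega(N\min\{d,N/\Lambda^2\})$ messages in expectation on one of them. For polylogarithmic $\Lambda$, this matches Theorem 5 up to logarithmic factors.

## 5 Conclusion

Federated GLB admits the centralized regret rate with $\tilde O(N\min\{N,d\})$ messages. This count is near-optimal, and neither the horizon nor the curvature of the link enters it polynomially.

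Our results are theoretical, and the constants have not been optimized. A relay is sequential, and we assume that each of its steps solves a strongly convex local problem exactly. The lower bound counts messages, so it leaves open the optimal number of bits.

## Appendix A. Technical Lemmas

Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

**Lemma 7 (Properties of the Weights).** *For every pull $s$:*

*(a) The map $z\mapsto\psi_s(z)-h_sz$ is continuous and nondecreasing on $\mathbb R$.*

*(b) $\mathbb E_s\zeta_s=0$, $\mathbb E_s\zeta_s^2\le h_s$ and $q_s\zeta_s^2\le1/\iota$.*

*(c) The matrix $V$ used at pull $s$ satisfies $V\preceq A_{s-1}$. Also, $\log\det(A_s/\lambda)\le\gamma-\iota$.*

*Proof.* (a) The map equals $(h_s/w_s)[\psi_{I_s}(\Pi_sz,y_s)-w_s\Pi_sz]$, so (S1) applies.

(b) The interval $I_s$, the weight $h_s$ and the event $\{z_s\in I_s\}$ are $\mathcal F_s$-measurable. By (S2) and (3), $\zeta_s$ is centered, $\mathbb E_s\zeta_s^2\le h_s^2v_s/w_s^2\le h_s$, and $q_s\zeta_s^2\le q_sh_s^2b_s^2/w_s^2\le1/\iota$.

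(c) The matrix $V$ is $A/M$ plus some of the terms added since the last global update. Since $M\ge1$, we have $V\preceq A_{s-1}$, and hence $q_s\ge\|x_s\|^2/\|A_{s-1}\|$. The second entry of the minimum in (3) now gives $h_s\|x_s\|^2\le(2k_\mu/R)\|A_{s-1}\|^{1/2}$. Therefore
$$\|A_s\|^{1/2}\le\|A_{s-1}\|^{1/2}+k_\mu/R.$$
It follows that $\|A_s\|/\lambda\le(1+NTSk_\mu/R)^2$, which gives the determinant bound. ∎

One concentration inequality will serve both the local and the global estimates. Its symbols are generic.

**Lemma 8 (Potential Bound).** *Let $\phi,\Gamma\ge0$ and $U\ge2\phi+3\Gamma+9\iota$ be constants. Let $s_0$ be a possibly infinite time with $\{s_0<s\}\in\mathcal F_s$. For $s>s_0$, let $\Phi_{s-1},h_s,q_s\ge0$ and $a_s$ be $\mathcal F_s$-measurable, with $a_s^2\le q_s\Phi_{s-1}$. Let $\zeta_s$ be $\mathcal F_{s+1}$-measurable and satisfy the three conditions in Lemma 7(b).*

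*Suppose that $\Phi_{s_0}\le\phi$, that $\sum_{s>s_0}\log(1+h_sq_s)\le\Gamma$, and that whenever $\Phi_{s-1}\le U$,*
$$\Phi_s-\Phi_{s-1}\le\frac{-h_sa_s^2+2a_s\zeta_s+q_s\zeta_s^2}{1+h_sq_s}. \tag{6}$$
*Then the probability that $\Phi_s>U$ for some $s\ge s_0$ is at most $e^{-\iota}$.*

*Proof.* Let $\tau$ be the first time at which $\Phi_\tau>U$. For $s_0<s\le\tau$ put
$$X_s=\frac{2a_s\zeta_s+q_s(\zeta_s^2-\mathbb E_s\zeta_s^2)}{1+h_sq_s},$$
and put $X_s=0$ otherwise. These variables are centered, and for $s_0<s\le\tau$,
$$X_s\le2\sqrt{U/\iota}+1/\iota,\qquad \mathbb E_sX_s^2\le\frac{8h_sa_s^2+2h_sq_s/\iota}{1+h_sq_s}.$$
Let $\beta=\frac13\sqrt{\iota/U}\le\frac19$, so that $\beta X_s\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{t\le s}(\beta X_t-\beta^2\mathbb E_tX_t^2)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-\iota}$,
$$\sum_{t\le s}X_t\le\beta\sum_{t\le s}\mathbb E_tX_t^2+3\sqrt{U\iota}\qquad\text{for all }s.$$
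Suppose this holds and $\tau<\infty$. Summing (6) and using $x/(1+x)\le\log(1+x)$ gives
$$\Phi_\tau\le\phi+\sum_{s_0<s\le\tau}\frac{(8\beta-1)h_sa_s^2+(1+2\beta/\iota)h_sq_s}{1+h_sq_s}+3\sqrt{U\iota}\le\phi+\frac32\Gamma+\frac U2+\frac92\iota\le U.$$
This contradicts the definition of $\tau$. ∎

## Appendix B. Proof of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Consider a step taken by client $i$. Let $u$ and $u^+$ be the errors $\vartheta-\theta_\star$ before and after it, and let $e=u^+-u$. Optimality gives $Ae=-\nabla F_i(\theta_\star+u^+)$. Hence
$$\begin{aligned}\|u^+\|_A^2&=\|u\|_A^2-\|e\|_A^2-2\nabla F_i(\theta_\star+u^+)^\top u^+\\&\le\|u\|_A^2-\|e\|_A^2-2\|u^+\|_{H_i}^2+2\xi_i^\top u+2\xi_i^\top e.\end{aligned}$$
We have $2\xi_i^\top e\le\frac12\|e\|_A^2+2\|\xi_i\|^2_{A^{-1}}$. Since $H_i\preceq A$, the triangle and Cauchy–Schwarz inequalities give
$$\|u\|^2_{H_i}\le\tfrac52\big(\tfrac12\|e\|_A^2+2\|u^+\|^2_{H_i}\big).$$
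Combining these bounds,
$$\|u^+\|_A^2\le\|u\|_A^2-\tfrac25\|u\|^2_{H_i}+2\xi_i^\top u+2\|\xi_i\|^2_{A^{-1}}.$$
Now average over $i$. With $\xi=\sum_i\xi_i$, use $\sum_iH_i=A$ and $2\xi^\top u\le\frac15\|u\|_A^2+5\|\xi\|^2_{A^{-1}}$ to get
$$\mathbb E\big[\|u^+\|_A^2\mid u\big]\le\Big(1-\frac1{5N}\Big)\|u\|_A^2+\frac1N\Big(5\|\xi\|^2_{A^{-1}}+2\sum_i\|\xi_i\|^2_{A^{-1}}\Big).$$
Iterating this inequality proves (5). ∎

**Proof of Lemma 2.** Let $\tilde q_s=\|x_s\|^2_{A_{s-1}^{-1}}$. Lemma 7(c) gives $\tilde q_s\le q_s$ and
$$\sum_s\log(1+h_s\tilde q_s)=\log\det(A_{NT}/\lambda)\le\gamma-\iota.$$
For any vector $\xi$, put $a=x_s^\top A_{s-1}^{-1}\xi$. Then $a^2\le\tilde q_s\|\xi\|^2_{A_{s-1}^{-1}}$, and the Sherman–Morrison formula gives
$$\|\xi+\zeta_sx_s\|^2_{A_s^{-1}}-\|\xi\|^2_{A_{s-1}^{-1}}=\frac{-h_sa^2+2a\zeta_s+\tilde q_s\zeta_s^2}{1+h_s\tilde q_s}.$$
Taking $\xi=\sum_i\xi_{s-1,i}$ verifies (6) for $\Phi_s=\|\sum_i\xi_{s,i}\|^2_{A_s^{-1}}$.

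For $\Phi_s=\sum_i\|\xi_{s,i}\|^2_{A_s^{-1}}$, take $\xi=\xi_{s-1,i_s}$. The vectors of the other clients do not change, and $A_s^{-1}\preceq A_{s-1}^{-1}$, so their terms do not increase. Thus (6) holds again.

In both cases $\Phi_0\le\lambda S^2=1$. Apply Lemma 8 twice, with $U=10\gamma\ge2+3(\gamma-\iota)+9\iota$. ∎

## Appendix C. Proof of Lemma 3 and Lemma 4

We begin with Lemma 4, which is deterministic.

**Proof of Lemma 4.** Every report is at least $D$, and an epoch ends once the reports total $ND$. So an epoch has at most $N$ reports and at most $2N$ segments.

Consider a completed epoch that changes $A$ to $A^+$. For each reported segment $j$, put $Z_j=A^{-1/2}\Delta_jA^{-1/2}$. By (4), its gain is $G_j=\log\det(\mathrm{Id}+MZ_j)$. Pad this list with zero matrices to length $N$. We have $\sum_jG_j\ge ND=\gamma/\iota$, and
$$\log\frac{\det A^+}{\det A}\ge\log\det\Big(\mathrm{Id}+\sum_jZ_j\Big).$$

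- If $M=N$, concavity of $\log\det$ bounds the right side below by $\frac1N\sum_jG_j\ge\gamma/(M\iota)$.
- If $M=\gamma/\iota$, then $\sum_j\operatorname{tr}Z_j\ge\sum_jG_j/M\ge1$, so the right side is at least $\log2$.

In either case the log-determinant grows by at least $\gamma\log2/(M\iota)$. By Lemma 7(c), the number of epochs, including an unfinished one, is at most $M\iota/\log2+1\le2M\iota$.

Just before the last pull of an epoch, the reported gains total less than $ND$, and each of the $N$ open segments has gain less than $D$. The last pull adds at most $\log2$, because $h_sq_s\le1$. The total gain of the epoch is therefore at most $2ND+\log2\le3\gamma/\iota$. Summing over epochs gives $\sum_s\log(1+h_sq_s)\le6M\gamma$.

Since $x\log2\le\log(1+x)$ on $[0,1]$, we obtain $\sum_sh_sq_s\le9M\gamma$. Multiplying by $\alpha^2=3\rho/M$ finishes the proof. ∎

**Proof of Lemma 3.** We bound the failure probability of one segment and of one global update, and then argue by induction.

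**• One segment.** Say that a segment *fails* if it opens with $\|\bar\theta-\theta_\star\|_A^2\le\rho$ and its potential $\Phi=\|\theta-\theta_\star\|_V^2$ later exceeds $\alpha^2$.

Consider a pull $s$ of the segment before which $\Phi\le\alpha^2$. Then $z_s\in I_s$, so $\psi_s(z_s)=-\zeta_s$. If $x_s=0$, the state does not change. Otherwise, drop the subscript $s$ and put
$$u=\theta-\theta_\star,\qquad u^+=\theta^+-\theta_\star,\qquad a=x^\top u,\qquad e=x^\top u^+,\qquad p=\psi_s(\hat z).$$
Then $a^2\le q\Phi$. By (4), $u=u^++pV^{-1}x$ and $a-e=pq$. Lemma 7(a) gives $pe\ge he^2-\zeta e$. Therefore
$$\begin{aligned}\|u^+\|^2_{V^+}-\|u\|^2_V&=he^2-2pe-p^2q\\&\le-he^2+2\zeta e-\frac{(e-a)^2}{q}\le\frac{-ha^2+2a\zeta+q\zeta^2}{1+hq},\end{aligned}$$
where the last step maximizes over $e\in\mathbb R$. This is (6).

Number the segments in order of opening, breaking ties by client index. For the $j$-th segment, let $s_0$ be the number of pulls made before it opens. Set $s_0=\infty$ if it never opens, or if it opens with $\|\bar\theta-\theta_\star\|_A^2>\rho$. At pulls outside the segment, keep $\Phi$ fixed and set $a=q=h=\zeta=0$.

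Apply Lemma 8 with $\phi=\rho/M$, $\Gamma=D+1$ and $U=\alpha^2$. The condition on $U$ holds because each of $D$, $1$ and $\iota$ is at most $\gamma/M$. Thus the $j$-th segment fails with probability at most $e^{-\iota}$.

**• One global update.** By Lemma 7(a), the losses $F_i$ satisfy the hypothesis of Lemma 1 with
$$H_i=\frac\lambda N\mathrm{Id}+\sum_{s:\,i_s=i}h_sx_sx_s^\top.$$
These matrices sum to the updated $A$. Say that the update *fails* if the right side of (5) is at most $\rho/72$, yet the new model has $\|\bar\theta-\theta_\star\|_A^2>\rho$.

Condition on everything before the relays, and suppose that the right side of (5) is at most $\rho/72$. Call an output *good* if it lies within $\sqrt\rho/3$ of $\theta_\star$ in $\|\cdot\|_A$. By Markov's inequality, each output is good with probability at least $7/8$, independently of the others. By Hoeffding's inequality, more than half are good except with probability $e^{-2Q(3/8)^2}\le e^{-\iota}$.

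In that case, the ball chosen in step 4 has radius at most $2\sqrt\rho/3$ and contains a good output. Its center is then within $\sqrt\rho$ of $\theta_\star$. So each update fails with probability at most $e^{-\iota}$.

**• Induction.** By Lemma 4, the probability that a segment fails, an update fails, or the event of Lemma 2 fails is at most
$$(4N^2\iota+2N\iota+2)e^{-\iota}\le8N^2e^{-\iota/2}\le\delta.$$
Assume that none of these occurs. Initially, $\|\bar\theta-\theta_\star\|_A^2\le1\le\rho$.

Suppose this bound by $\rho$ has held at the start of every epoch so far. Then all local states up to the end of the current epoch satisfy the lemma, and $z_t\in I_t$ for all these pulls. If the epoch ends with a global update after pull $s$, it follows that $-\nabla F_i(\theta_\star)=\xi_{s,i}$ and $A^+=A_s$.

For positive semidefinite matrices $B_j$ with invertible sum $B$, the average $\bar u=B^{-1}\sum_jB_ju_j$ satisfies
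$$\|\bar u\|_B^2=\sum_j\|u_j\|^2_{B_j}-\sum_j\|u_j-\bar u\|^2_{B_j}\le\sum_j\|u_j\|^2_{B_j}.$$
Apply this to step 2 of Algorithm 2. The final matrix $V$ of segment $j$ dominates $\Delta_j$, so
$$\|\vartheta^{(0)}-\theta_\star\|^2_{A^+}\le\rho+2N\alpha^2\le7N\rho.$$
By Lemma 2, the right side of (5) is at most $7\rho/3200+350\gamma\le\rho/72$. The update does not fail, so the next epoch also starts with $\|\bar\theta-\theta_\star\|_A^2\le\rho$. ∎

## Appendix D. Construction of the Scores

**Lemma 9 (Scores for Bounded Exponential Families).** *Assume (1), and let $\omega=g/(4R)$ and $\chi=\log(2R/\sqrt{gc_\mu})$. The function $\dot\mu$ varies by a factor of at most $2$ on any subinterval of $[-S,S]$ of length at most $\omega$. Moreover, there is a score family with the following parameters.*

*(a) If $|I|\le\omega$, then $w=\min_I\dot\mu$, $v=g\max_I\dot\mu$ and $b=R$.*

*(b) If $|I|>\omega$, then with $L=\lceil|I|/\omega\rceil$,*
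$$w=\frac1{17}\sqrt{\frac{c_\mu}{g\chi}},\qquad v=L^2,\qquad b=LR\sqrt{\frac{6\chi}{gc_\mu}}.$$

*Proof.* The derivative in $z$ of the log-density is $(y-\mu(z))/g$, which has absolute value at most $R/g$. So $|z-z'|\le\omega$ implies $dP_z/dP_{z'}\le e^{1/4}$. For monotone $f$ and independent $y,y'\sim P_z$,
$$\operatorname{Cov}_z(f(y),y)=\tfrac12\mathbb E\big[(f(y)-f(y'))(y-y')\big],$$
and the integrand has constant sign. Hence
$$|\operatorname{Cov}_z(f(y),y)|\le2\,|\operatorname{Cov}_{z'}(f(y),y)|\qquad\text{if }|z-z'|\le\omega. \tag{7}$$
Taking $f(y)=y$ proves the claim about $\dot\mu$. For (a), use $\psi_I=\mu(z)-y$.

For (b), choose points $u_1,\dots,u_L\in I$ such that every point of $I$ is within $\omega$ of one of them. Fix $j$. Under $P_{u_j}$, let $\eta=y-\mu(u_j)$, $\sigma=\sigma(u_j)$ and $\Upsilon=\sup_{t>0}t^2\Pr(|\eta|\ge t)$. Since $gc_\mu\le\sigma^2\le R^2$, splitting the following integral at $\sigma/2$ gives
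$$\sigma^2=\int_0^R2t\Pr(|\eta|\ge t)\,dt\le\frac{\sigma^2}4+2\Upsilon\chi.$$
Thus $\Upsilon>gc_\mu/(3\chi)$. So for some $t\in(0,R]$, one of the two tails $\{y\ge\mu(u_j)+t\}$ and $\{y\le\mu(u_j)-t\}$ has probability $p_j$ satisfying
$$t^2p_j\ge\frac{gc_\mu}{6\chi}. \tag{8}$$
Call this tail $E$, and let $p(z)=P_z(E)$. Taking the sign $+$ for the upper tail and $-$ for the lower tail, define
$$\varphi_j(z,y)=\pm\frac{p(z)-\mathbf 1_E(y)}{\sqrt{p(z)+p_j}}=\pm\Big(\sqrt{p(z)+p_j}-\frac{\mathbf 1_E(y)+p_j}{\sqrt{p(z)+p_j}}\Big).$$
Under $P_z$, this variable has mean zero and second moment at most $1$. By (8), its absolute value is at most $p_j^{-1/2}\le R\sqrt{6\chi/(gc_\mu)}$.

We have $\pm\dot p(z)=\pm\operatorname{Cov}_z(\mathbf 1_E,y)/g\ge0$. The second expression for $\varphi_j$ therefore gives, for every $z\in I$ and every $y$,
$$\partial_z\varphi_j\ge\frac{|\dot p(z)|}{2\sqrt{p(z)+p_j}}\ge0.$$
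At $u_j$ we have $|\dot p(u_j)|\ge tp_j/g$. If $|z-u_j|\le\omega$, then $|\dot p(z)|\ge tp_j/(2g)$ by (7), and $p(z)\le2p_j$. For such $z$, (8) yields
$$\partial_z\varphi_j\ge\frac{t\sqrt{p_j}}{4\sqrt3\,g}\ge\frac1{17}\sqrt{\frac{c_\mu}{g\chi}}.$$
Hence $\psi_I=\sum_{j=1}^L\varphi_j$ satisfies (S1) and (S2) with the stated parameters. Finally, $\chi\ge\log2$, so $w/b\le k_\mu/R$ in both cases. ∎

**Lemma 10 (Logistic Score).** *For logistic rewards $y\in\{0,1\}$, let $\bar z=\max_{z\in I}|z|$. Then*
$$\psi_I(z,y)=(1-y)e^{z/2}-ye^{-z/2}$$
*is a score family with $w=\frac12e^{-\bar z/2}$, $v=1$ and $b=e^{\bar z/2}$.*

*Proof.* The slope and range bounds are immediate, and $w/b\le\frac12=2k_\mu/R$. Since $P_z(y=1)=e^z/(1+e^z)$, the mean is $(e^{z/2}-e^{z/2})/(1+e^z)=0$ and the second moment is $(e^z+1)/(1+e^z)=1$. ∎

## Appendix E. Proof of Theorem 5

**• Communication.** An epoch contains at most $N$ reports. Its global update uses $N$ requests, $N$ uploads, two broadcasts and $2JQ$ relay messages. By Lemma 4,
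$$C_T\le2\min\{N\iota,\gamma\}\,(5N+2JQ),$$
which is the stated bound.

**• Instantaneous regret.** Work on the event of Lemma 3. Put $\epsilon_s=\alpha^2h_sq_s$, so that $\sum_s\epsilon_s=O(\gamma^2)$ by Lemma 4. We have $z_s\in I_s$, and (2) gives
$$z_s\le z_s^\star\le\min\{S,\ x_s^\top\theta+\alpha\sqrt{q_s}\}.$$
So $z_s^\star\in I_s$ as well. With $W_s=\sup_{I_s}\dot\mu$, this shows that $r_s\le W_s|I_s|$, where $|I_s|\le2\alpha\sqrt{q_s}$. Pulls with $|I_s|=0$ have no regret. For the others, we distinguish which entry attains the minimum in (3).

If $h_s=1/q_s$, then $\epsilon_s=\alpha^2\ge1$, so $r_s\le2k_\mu S\epsilon_s$. If $h_s=w_s/(b_s\sqrt{\iota q_s})$, then $\sqrt{q_s}=\sqrt\iota\,b_sh_sq_s/w_s$, and $\sqrt\iota\le\alpha$. In both cases,
$$r_s\le2\Big(k_\mu S+\frac{W_sb_s}{w_s}\Big)\epsilon_s. \tag{9}$$
If $h_s=w_s^2/v_s$, then $|I_s|^2\le4v_s\epsilon_s/w_s^2$, so
$$r_s\le\min\Big\{\frac{2W_s\sqrt{v_s}}{w_s}\sqrt{\epsilon_s},\ \ \frac{4W_sv_s}{w_s^2|I_s|}\,\epsilon_s\Big\}. \tag{10}$$
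By the Cauchy–Schwarz inequality, a bound of the form $r_s=O(\sigma(z_s^\star)\sqrt{\epsilon_s}+K\epsilon_s)$ for all $s$ implies
$$R_T=O\big(\gamma\sqrt{\Sigma_T}+K\gamma^2\big). \tag{11}$$

**• Part (i).** Use the scores of Lemma 9. If $|I_s|\le\omega$, then
$$\frac{W_s\sqrt{v_s}}{w_s}\le2\sqrt2\,\sigma(z_s^\star),\qquad\frac{W_sb_s}{w_s}\le2R.$$
If $|I_s|>\omega$, then $L\le2|I_s|/\omega$, so $v_s/|I_s|\le8LR/g$. Hence
$$\frac{W_sv_s}{w_s^2|I_s|}=O(\kappa RL\chi),\qquad\frac{W_sb_s}{w_s}=O(\kappa RL\chi).$$
Also $L\le1+8SR/g$, and $k_\mu S\le\kappa SR^2/g$ because $gc_\mu\le R^2$. By (9) and (10), the bound (11) holds with $K=\kappa R(1+SR/g)\chi$.

**• Part (ii).** Use the score of Lemma 10. The logistic link satisfies $\frac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|}$, so $e^S\le1/c_\mu=4\kappa$. The coefficient in (9) is therefore $O(\kappa)$.

If $|I_s|>1$, the second coefficient in (10) is at most $4e^S=O(\kappa)$. If $|I_s|\le1$, then $W_s\le e^{1-\bar z}$, so
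$$\frac{W_s\sqrt{v_s}}{w_s}\le2e^{1-\bar z/2}\le4e\,\sigma(z_s^\star).$$
Thus (11) holds with $K=\kappa$.

**• Part (iii).** Use $\psi_I=\mu(z)-y$ with $(w,v,b)=(c_\mu,R^2,R)$. Then (9) and (10) give
$$R_T=O\big(\kappa R\gamma\sqrt{NT}+(\kappa R+k_\mu S)\gamma^2\big).$$
This proves the claim if $NT\ge\gamma^2$. Otherwise, $R_T\le2k_\mu SNT\le2k_\mu S\gamma\sqrt{NT}$. ∎

## Appendix F. Proof of Theorem 6

We apply the standard hypercube testing argument to $P$ blocks of coordinates, revealed one after another.

**• The instances.** Put
$$r=\lfloor d/P\rfloor,\qquad n=\lfloor T/P\rfloor,\qquad \varepsilon=r\sqrt{\frac{g}{8\dot\mu(0)n}}.$$
Then $Pr\ge d/2$ and $n\ge T/(2P)$. The condition on $T$ gives $\varepsilon\sqrt P\le\min\{S,\omega\}$.

Split $Pr$ coordinates into $P$ blocks of size $r$. On these coordinates, the entries of $\theta_\star$ are independent and uniform on $\{\pm\varepsilon/\sqrt r\}$. The other entries are zero, so $\|\theta_\star\|\le S$.

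Split the first $Pn$ rounds into $P$ phases of $n$ rounds. In phase $p$, every client is offered all vectors with entries $\pm1/\sqrt r$ on block $p$ and zeros elsewhere. Any remaining rounds offer only the zero vector.

Every arm has $|x^\top\theta_\star|\le\varepsilon\le\omega$. By Lemma 9, $\dot\mu(0)/2\le\dot\mu\le2\dot\mu(0)$ on $[-\varepsilon,\varepsilon]$. In particular, $\Sigma_T\le2\sigma_0^2NT$.

Client $i$ chooses $rn$ signs during phase $p$. Let $f_{i,p}\in[0,1]$ be the fraction that disagree with $\theta_\star$. Each disagreement lowers $x^\top\theta_\star$ by $2\varepsilon/r$, so
$$R_T\ge\dot\mu(0)\,\varepsilon n\sum_{i,p}f_{i,p}. \tag{12}$$

**• An isolated copy.** Draw all of the algorithm's randomness in advance. Generate each reward by applying the relevant quantile function to an independent uniform variable attached to that pull. Messages sent between two phases are assigned to the later phase.

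Fix $i$ and $p$. Consider a copy of client $i$ that starts phase $p$ in the same state and uses the same random variables, but receives no message during the phase. On histories that the algorithm never produces, let the copy follow any fixed rule. Let $\tilde f_{i,p}$ be its fraction of wrong signs.

The real client and the copy act identically unless the real client receives a message in phase $p$. Denoting that event by $E_{i,p}$, we have
$$f_{i,p}\ge\tilde f_{i,p}-\mathbf 1_{E_{i,p}}.$$
This holds on every sample path, so it also covers protocols that convey information by silence.

Condition on the algorithm's randomness and on all earlier phases. These are independent of block $p$. For $z,z'\in[-\varepsilon,\varepsilon]$,
$$\mathrm{KL}(P_z\|P_{z'})=\frac{m(z')-m(z)-\mu(z)(z'-z)}{g}\le\frac{\dot\mu(0)(z-z')^2}{g}.$$
Flipping one entry of block $p$ changes $x^\top\theta_\star$ by $2\varepsilon/r$ for every arm of the phase. By the chain rule, the two resulting laws of the copy's history have divergence at most $4n\dot\mu(0)\varepsilon^2/(gr^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign chosen by the copy is therefore wrong with probability at least $1/4$, and $\mathbb E\tilde f_{i,p}\ge1/4$.

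**• Counting messages.** A message has one recipient and belongs to at most one phase. Hence $\sum_{i,p}\Pr(E_{i,p})\le\mathbb EC_T\le NP/8$. Substituting into (12),
$$\mathbb ER_T\ge\dot\mu(0)\,\varepsilon n\Big(\frac{NP}4-\frac{NP}8\Big)=\frac{\sigma_0NPr}{8}\sqrt{\frac n8}\ge\frac{\sigma_0\,dN}{64}\sqrt{\frac TP}.\qquad∎$$
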